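\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}

\begin{document}

\title{\bf Optimal Sequential Estimation under Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct sequential estimators of a mean which guarantee a prescribed confidence level under a moment bound alone, and we determine the leading constant of the best expected sample size at every fixed level. The assumptions of boundedness, geometric distribution and Poisson distribution in Chen's stopping rules can be replaced by the corresponding variance inequalities, while the asymptotic sample size at level $95\%$ is reduced by a factor of at least $1.9$. For unbounded observations, the sample size suggested by the central limit theorem is attainable exactly when the variance bound is within an explicit factor of the true variance.
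\end{abstract}

\section{Introduction}

The number of observations needed to estimate a mean depends on the unknown distribution, so it is natural to let the data determine it. Let $X_1,X_2,\dots$ be i.i.d.\ samples of $X$, whose distribution $P$ belongs to a known family $\cP$ and has mean $\mu$. A procedure consists of an almost surely finite stopping time $N$ and an estimate $\wh\mu$, both possibly randomized. Given $\ep\in(0,1)$ and $\de\in(0,\frac12)$, we require
\begin{equation}\label{goal}
\Pr\{|\wh\mu-\mu|<\ep w(\mu)\}\ge1-\de\qquad\text{for every }P\in\cP .
\end{equation}
Here $w$ is positive and continuous. The choices $w=1$ and $w(\mu)=\mu$ give absolute and relative error.

Chen \cite{Chen} approached this problem through the {\it inclusion principle}, by which sampling ends once a confidence sequence fits inside the target interval. The main result of that paper is that six rules, labelled A to F, give such guarantees for variables in $[0,1]$, geometric variables and Poisson variables. As $\ep\to0$, these rules use at least $(2+o(1))V(\mu)\ln(2/\de)/(\ep w(\mu))^2$ observations, where $V(\mu)$ is $\mu(1-\mu)$, $\mu(\mu-1)$ and $\mu$, respectively. For $w=1$, the rule of Chow and Robbins \cite{CR} uses only about $z^2\si^2/\ep^2$, where $\si^2$ is the variance and $z$ is the upper $\frac\de2$ normal quantile. Its confidence level, however, is asymptotic. Without a restriction on the tails, (\ref{goal}) is impossible \cite{BS}.

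Other work falls into three groups.
\begin{itemize}
\item For bounded variables, variance-adaptive stopping rules and confidence sequences are given in \cite{DKLR,MSA,WSR}. Fixed-sample intervals with guaranteed coverage and asymptotically normal width are given in \cite{RW,AM,Ming,MR}. Unbounded variables, including sub-Gaussian ones, are treated in \cite{RM}.
\item Under a variance bound $v$, Catoni's estimator \cite{Cat} needs about $2v\ln(2/\de)/\ep^2$ observations. Versions exist for relative error \cite{Hub}, and for confidence sequences and lower moments \cite{WR}. The estimator of \cite{LV} adapts to the true variance but supplies no stopping rule.
\item Optimal constants as $\de\to0$ are expressed through Kullback--Leibler divergences in \cite{DBJZ,DBJ}. See also \cite{AJG}.
\end{itemize}
To our knowledge, the optimal sample size under a moment bound of order at most two has not been determined at a fixed confidence level.

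We determine it for every order $p\in(1,2]$, allowing the bound to depend on the mean. For example, suppose that all we know is $\si^2\le v$, and let $w=1$. The optimal expected sample size is then asymptotic to $\tau/\ep^2$, where
\[
z^2\si^2\le\tau\le z^2\si^2+(v-\si^2)\ln\tfrac1\de .
\]
We identify $\tau$ exactly, and show that $\tau=z^2\si^2$ if and only if $v\le\big(1+\frac{\de}{z\phi(z)}\big)\si^2$, where $\phi$ is the standard normal density. At level $95\%$ this factor is about $1.436$, and $\tau\le3.85v$ for every $\si^2\le v$, against Catoni's $7.38v$.

Several of our tools are borrowed. Pilot samples go back to Stein \cite{St}. Confidence bands and normal approximation bounds were used to obtain guaranteed coverage in \cite{RW,HJLO}. Lower bounds from rare remote values appear in \cite{BS,DLLO}, and our Bayesian argument follows the treatment of the normal mean in \cite{SW,Wo}. The new point is the exact balance between normal noise and values that have not been observed.

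Section 2 presents the stopping rule. Section 3 establishes its optimality, evaluates the constant and returns to the problems of \cite{Chen}. Section 4 concludes, and the proofs are collected in the Appendices.

As to notation, $Z$ is a standard normal variable and $G(t)=\Pr\{Z^2>t\}$, so that $G(z^2)=\de$. We write $\I$ for an indicator, $x_+$ for a positive part, and $\ov X_n$ for the mean of the first $n$ observations. The L\'evy distance is denoted by $d$. We fix $p\in(1,2]$ and put $q=p/(p-1)$ and $m(P)=\E|X-\mu|^p$.

\section{A Stopping Rule for General Families}

Let $\cP$ be any family of distributions on a closed interval $I$, with means in an open interval $\Theta\subseteq I$ on which $w$ is defined. We assume only that there is a finite function $v$ on $\cP$ such that
\begin{equation}\label{env}
\limsup_{k\to\infty}m(Q_k)\le v(P)\quad\text{whenever $Q_k\in\cP$ converges weakly to $P\in\cP$.}
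\end{equation}
To each $P$ we attach the numbers
\[
b=\big(v(P)-m(P)\big)^{q-1},\qquad
\si=\begin{cases}\sqrt{m(P)}&\text{for }p=2,\\0&\text{for }p<2.\end{cases}
\]
Let $D$ be the set of $x$ such that $I+tx\subseteq I$ for all $t\ge0$. Thus $D$ is $\{0\}$, a half-line or $\R$, according as $I$ is bounded, a half-line or $\R$.

\subsection{Sampling Plans}

The following heuristic explains our main definition. The unused part of the moment bound may be spent on rare remote values. To move the mean by $x\ep$, such values need probability about $|x\ep|^q/b$. A sample of size $T\ep^{-q}$ then misses them with probability about $\exp(-T|x|^q/b)$.

A {\it plan} is a pair of random variables $(T,A)$, independent of $Z$, with $T>0$. It is {\it feasible for} $(\si,b,\de)$ if
\begin{equation}\label{feas}
\E\left[e^{-T|x|^q/b}\;\I\left\{\left|\frac{\si Z}{\sqrt T}+A-x\right|>1\right\}\right]\le\de\qquad\text{for all }x\in D .
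\end{equation}
For $b=0$, only $x=0$ is considered and the exponential factor is $1$. Define
\[
\tau(\si,b,\de)=\inf\{\E T:\ (T,A)\text{ is feasible for }(\si,b,\de)\},\qquad
\cT(P)=\frac{\tau(\si,b,\de)}{w(\mu)^q}.
\]
The function $\tau$ is evaluated in Section \ref{eval}.

\subsection{The Sampling Scheme}

Choose $\eta\in(0,\de/10]$. Put $\alpha=1$ for $p=2$ and $\alpha=2-p$ for $p<2$. Each stage below uses new observations.

\medskip\noindent{\bf Stage 1.} Let $F_j$ be the empirical distribution of the first $j$ observations, and define
\begin{gather*}
\cC_j=\{Q\in\cP:d(Q,F_j)<j^{-1/4}\},\\
c=\inf_{Q\in\cC_j}\mu(Q),\qquad \bar v=\sup_{Q\in\cC_j}\E_Q|X-c|^p,\qquad \underline w=\inf_{Q\in\cC_j}w(\mu(Q)).
\end{gather*}
End the stage at the first $j\ge j_0=\lceil1+\eta^{-2}+\ep^{-1}\rceil$ for which $\cC_j$ is nonempty, $c$ is finite, $\bar v\le j$ and $\underline w\ge1/j$. Set
\[
h=\frac{\ep\underline w}{1+\eta},\qquad R=1+\bar v,\qquad
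\kappa=\Big(\frac{\eta^{11}}{9R}\Big)^{1/\alpha},\qquad M=\kappa h^{1-q}.
\]
Call $[c-M,c+M]$ the {\it window}. If $M<R^2/\eta^3$, or if a finite endpoint of $I$ lies outside the window, go to Stage 4.

\medskip\noindent{\bf Stage 2.} Take $k=\lceil\eta h^{-q}\rceil$ samples of $Y=(X-c)\I\{|X-c|\le M\}$. Let $\ov Y$ and $\wh m$ be the sample means of $Y$ and $|Y|^p$. Set
\[
\wh b=\big[(\bar v-\wh m+\eta)_+^{1/p}+\eta\big]^q,\qquad
\wh\si=\begin{cases}\min\{\bar v,\ \wh m-\ov Y^2\}^{1/2}&\text{for }p=2,\\0&\text{for }p<2,\end{cases}
\]
and round both numbers up to multiples of $\eta^3$.

\medskip\noindent{\bf Stage 3.} Draw $(T,A)$ from a plan which is feasible for $(\wh\si,\wh b,\de-5\eta)$ and satisfies $T\ge\eta$ and $\E T\le\tau(\wh\si,\wh b,\de-5\eta)+2\eta$. Such a plan exists by Lemma \ref{prop}, and one is fixed in advance for each grid point. Take $n=\lceil Th^{-q}\rceil$ observations. If all of them lie in the window, stop and let $\wh\mu$ be their mean plus $hA$.

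\medskip\noindent{\bf Stage 4.} Otherwise take $\lceil(8R/\eta)^{q-1}h^{-q}\rceil$ observations, stop, and let $\wh\mu$ be their mean.

\medskip
Stage 1 applies the inclusion principle, but only to locate $P$ roughly. The union bound over sample sizes therefore does not affect the leading cost. Let $N$ count the observations of all stages.

\begin{theorem}\label{upper}
Assume (\ref{env}).

(i) The scheme satisfies (\ref{goal}) for all $\ep\in(0,1)$ and $\eta\in(0,\de/10]$.

(ii) For every $P\in\cP$, we have $\limsup_{\eta\to0}\limsup_{\ep\to0}\ep^q\,\E N\le\cT(P)$.

(iii) If $\eta=\de/(10+\ln\frac1\ep)$, then $\limsup_{\ep\to0}\ep^q\,\E N\le\cT(P)$ for every $P\in\cP$ which has a finite moment of some order greater than $p$.
\end{theorem}

The proof is in Appendix \ref{appU}. The additional moment in (iii) need not be known, and it plays no part in the guarantee.

\section{Optimality under Moment Constraints}

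Let $V$ be a positive continuous function on $\Theta$ such that $V(\mu)/(1+|\mu|^p)$ is bounded. Define
\[
\cP(I,V)=\{P\text{ on }I:\ \mu\in\Theta,\ m(P)\le V(\mu)\}.
\]
By Lemma \ref{envV}, this family satisfies (\ref{env}) with $v(P)=V(\mu)$. From now on, $b$ and $\cT$ refer to this choice.

\subsection{Lower Bound on the Sample Size}

\begin{theorem}\label{lower}
For each $\ep\in(0,1)$, let $(N,\wh\mu)$ be any procedure satisfying (\ref{goal}) on $\cP(I,V)$.

(i) If $p<2$, then $\liminf_{\ep\to0}\ep^q\,\E_PN\ge\cT(P)$ for every $P\in\cP(I,V)$.

(ii) Let $p=2$. Let $P_\theta(dx)=e^{\theta x-\psi(\theta)}\nu(dx)$, with $\theta$ in an open interval, be a nondegenerate exponential family contained in $\cP(I,V)$. Then $\limsup_{\ep\to0}\ep^2\,\E_\theta N\ge\cT(P_\theta)$ for almost every $\theta$.
\end{theorem}

The proof is in Appendix \ref{appL}. For $p=2$, every nondegenerate compactly supported member of $\cP(I,V)$ with $\si^2<V(\mu)$ lies in such an exponential family. These members are dense for weak convergence together with convergence of the first two moments. Hence $\cT$ cannot be replaced in Theorem \ref{upper}, for any procedure, by a function that is continuous for this convergence and is smaller at some $P$.

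\subsection{Evaluation of the Constant}\label{eval}

\begin{theorem}\label{value}
Write $\tau=\tau(\si,b,\de)$, and let $p=2$ in (i)--(iii).

(i) We have $z^2\si^2\le\tau\le z^2\si^2+b\ln\frac1\de$. If $I$ is bounded, then $\tau=z^2\si^2$.

(ii) If $I$ is unbounded and $\si>0$, then
\[
\tau=z^2\si^2\quad\Longleftrightarrow\quad b\le\frac{\de}{z\phi(z)}\,\si^2 .
\]

(iii) If $I=\R$ and $0<b\le2\pi\si^2\ln\frac1{2\de}$, then $\tau$ is the unique root $t$ of
\begin{equation}\label{root}
\max_{0\le x\le1}\;e^{-tx^2/b}\Pr\left\{\left|\frac{\si Z}{\sqrt t}-x\right|>1\right\}=\de ,
\end{equation}
and the plan $T=\tau$, $A=0$ is optimal.

(iv) If $I=\R$, $\si=0$ and $\de\le\frac13$, then $\tau=b\ln\frac1{2\de}$ for every $p\in(1,2]$.
\end{theorem}

The proof is in Appendix \ref{appV}. In particular, suppose that $\E|X-\mu|^p\le v$ with $p<2$, and let $w=1$ and $\de\le\frac13$. The optimal expected sample size is then
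\[
\Big[\big(v-\E|X-\mu|^p\big)^{1/(p-1)}\ln\tfrac1{2\de}+o(1)\Big]\,\ep^{-p/(p-1)} .
\]
Under a bound on a central moment of order greater than two, the variance is weakly continuous. In that case Theorem \ref{upper} applies with $p=2$ and $b=0$, and gives the Chow--Robbins constant.

\subsection{Bounded, Geometric and Poisson Variables}

Let $p=2$. The problems of \cite{Chen} correspond to the following choices.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Rules & Assumption in \cite{Chen} & $\Theta$ & $V(\mu)$ & $w(\mu)$\\\hline
A, B; C & $0\le X\le1$ & $(0,1)$ & $\mu(1-\mu)$ & $1$; $\mu$\\
D & geometric & $(1,\infty)$ & $\mu(\mu-1)$ & $\mu$\\
E; F & Poisson & $(0,\infty)$ & $\mu$ & $1$; $\mu$\\\hline
\end{tabular}
\end{center}
Rule D measures error relative to $\wh\mu$. That form of guarantee follows from (\ref{goal}) with $\ep/(1+\ep)$ in place of $\ep$.

With $I=\R$, Theorem \ref{upper} gives each guarantee for every distribution with mean in $\Theta$ and variance at most $V(\mu)$. At the Bernoulli, geometric and Poisson distributions, $b=0$ and $\tau=z^2V(\mu)$. At all other distributions, $\tau\le z^2V(\mu)$ provided that $\de\le\frac15$. Indeed, $\ln\frac1\de\le z^2$ holds at $\de=\frac15$, and it extends to smaller $\de$ by concavity of $-\ln G$. If boundedness is known, the choice $I=[0,1]$ gives $\tau=z^2\si^2$.

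For comparison, the exponents in Rules A, C, D, E and F behave like $-(y-\mu)^2/(2V(\mu))$ near $y=\mu$, and Rule B is more conservative than Rule A. Their design sizes $m_\ell$ enter through $m_\ell n^2/\max(n,m_\ell)^2\le n$. This gives the constant $2V(\mu)\ln\frac2\de$ quoted in the Introduction. At $\de=0.05$ it is $1.92$ times $z^2V(\mu)$.

\subsection{The Role of Independence}

Methods based on supermartingales, such as those of \cite{WR}, remain valid when the moment constraints hold only conditionally on the past. No method with this property attains the constant $z^2\si^2$ when the variance bound is not tight.

\begin{theorem}\label{dep}
Let $w=1$ and $0<\si^2<v$. Suppose that for each $\ep$ a procedure has coverage at least $1-\de$ for every sequence with constant conditional mean and with conditional variances at most $v$. Then, under i.i.d.\ normal sampling with mean $\mu$ and variance $\si^2$, we have $\limsup_{\ep\to0}\ep^2\,\E N>z^2\si^2$ for almost every $\mu$.
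\end{theorem}

The proof is in Appendix \ref{appD}. This contrasts with bounded variables, for which fixed-sample intervals attain the normal width while remaining valid under such dependence \cite{MR}.

\section{Conclusion}

We have obtained guaranteed sequential estimators from moment inequalities alone, together with the optimal leading constant of their expected sample size. The confidence level holds for every margin of error. The efficiency statements are asymptotic and concern a fixed distribution. The tuning constants were chosen to keep the proofs short, and we claim no advantage at moderate $\ep$. Outside the cases of Theorem \ref{value}, the constant is characterized by (\ref{feas}), but we have no closed formula for it.

\appendix

\section{Properties of Plans}

\begin{lemma}\label{stab}
Let $\si>0$. Every feasible plan has $\E T\ge z^2\si^2$. If plans $(T_k,A_k)$ satisfy $\limsup\E T_k\le z^2\si^2$ and $\limsup\Pr\{|\si Z/\sqrt{T_k}+A_k|>1\}\le\de$, then $(T_k,A_k)\to(z^2\si^2,0)$ in probability.
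\end{lemma}

\begin{proof}
Define
\[
H(t,a)=\Pr\{|\si Z/\sqrt t+a|>1\}-\de+|G'(z^2)|\,(t/\si^2-z^2).
\]
The probability increases strictly with $|a|$ and equals $G(t/\si^2)$ at $a=0$. The function $G$ is strictly convex. Hence $H\ge0$, and $H$ is bounded away from zero outside each neighborhood of $(z^2\si^2,0)$. Both assertions follow by taking the expectation of $H$, using (\ref{feas}) at $x=0$ for the first.
\end{proof}

\begin{lemma}\label{prop}
The following hold, with $\si=0$ understood for $p<2$.

(a) The function $\tau$ is nondecreasing in $\si$ and $b$, and $\tau(\sqrt\lambda\,\si,\lambda b,\de)=\lambda\tau(\si,b,\de)$ for $\lambda>0$. The restriction $T\ge\eta$ increases the infimum by at most $\eta$.

(b) We have $\tau(\si,b,\de)\le z^2\si^2+b\ln\frac1\de$.

(c) The function $\tau$ is continuous in $(\si,b,\de)$.
\end{lemma}

\begin{proof}
(a) If $\si$ is decreased or $T$ is increased, the lost variance can be restored by adding normal noise to $A$. The exponential factor in (\ref{feas}) does not increase when $T$ increases or $b$ decreases. This proves monotonicity and allows $T$ to be replaced by $\max(T,\eta)$. Homogeneity follows on replacing $T$ by $\lambda T$.

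(b) Take $A=0$ and any constant $T>0$ with $T\ge z^2\si^2+b\ln\frac1\de$. Feasibility is immediate if $\si=0$ or $b=0$. Otherwise put $y=x\sqrt T/\si$ and $r=1+b/(2\si^2)$. By H\"older's inequality,
\begin{align*}
\Pr\{|Z-y|>\sqrt T/\si\}&=\E\big[e^{yZ-y^2/2}\,\I\{Z^2>T/\si^2\}\big]\\
&\le e^{y^2/(2(r-1))}G(T/\si^2)^{1/r}=e^{Tx^2/b}G(T/\si^2)^{1/r}.
\end{align*}
The form of the chi-square density gives $G(t+s)\le e^{-s/2}G(t)$ for $s\ge0$. Hence $G(T/\si^2)\le\de^r$, which proves (\ref{feas}).

(c) Mixing a plan of level $\de+s$ with a plan of level $\de/2$ gives
\[
0\le\tau(\si,b,\de)-\tau(\si,b,\de+s)\le\frac{2s}\de\,\tau(\si,b,\de/2).
\]
By (b), it therefore suffices to consider fixed $\de$. Continuity on $\{\si>0,b>0\}$ and along $\{\si=0\}$ follows from (a). Continuity at points with $b=0$ follows from (b) and Lemma \ref{stab}.

By (a), it remains to show that $\limsup_{\si\to0}\tau(\si,b,\de)\le\tau(0,b,\de)$ for $p=2$ and $b>0$. Let $(T,A)$ be feasible for $(0,b,\de)$, and let $\lambda>1$. For the plan $(\lambda^2T,A/\lambda)$, the event in (\ref{feas}) implies that $|A-\lambda x|>1$ or $\si|Z|>(\lambda-1)\sqrt T$. This plan is thus feasible for $(\si,b,\de+o(1))$ as $\si\to0$. Now let $\lambda\to1$ and optimize over $(T,A)$.
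\end{proof}

\section{Proof of Theorem \ref{upper}}\label{appU}

We use three published inequalities. In the last two, $\xi_i$ are i.i.d.\ and centered, and $W_1$ is the Wasserstein distance, that is, the least mean absolute difference over all couplings.
\begin{itemize}
\item Massart \cite{Ma}: the uniform distance between the distribution functions of $F_j$ and $P$, which dominates $d(F_j,P)$, is at least $t$ with probability at most $2e^{-2jt^2}$.
\item von Bahr and Esseen \cite{BE}: $\E|\sum_{i\le n}\xi_i|^p\le2n\E|\xi_1|^p$.
\item Goldstein \cite{Go}: if $s^2=\E\xi_1^2>0$, then $W_1(\sum_{i\le n}\xi_i,\,s\sqrt nZ)\le\E|\xi_1|^3/s^2$.
\end{itemize}

\subsection{Termination of Stage 1}

For fixed $Q$, the condition $Q\in\cC_j$ defines an open set of samples. Hence $c$ and $\underline w$ are semicontinuous in the sample, and $\bar v$ is semicontinuous jointly in the sample and $c$. All three are therefore measurable.

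If $Q_k\to P$ weakly within $\cP$, then (\ref{env}) and tightness show that the means of $Q_k$ are bounded. The $Q_k$ are then uniformly integrable, so $\mu(Q_k)\to\mu(P)$.

Let $E_j=\{P\in\cC_j\}$, so that $\Pr\{E_j^c\}\le2e^{-2\sqrt j}$. On $E_j$, all of $\cC_j$ lies within $2j^{-1/4}$ of $P$. Hence, uniformly on $E_j$ as $j\to\infty$,
\begin{equation}\label{loc}
c\to\mu,\qquad\underline w\to w(\mu),\qquad\bar v\le v(P)+o(1).
\end{equation}
Thus there is $j_P$, depending on neither $\ep$ nor $\eta$, such that the size $J$ of Stage 1 satisfies
\begin{equation}\label{tail}
J\le j\ \text{ on }E_j\qquad\text{for }j\ge\max(j_0,j_P).
\end{equation}
In particular, $N$ is almost surely finite.

\subsection{Coverage Probability}

We have
\[
\Pr\{P\notin\cC_J\}\le\sum_{j\ge j_0}2e^{-2\sqrt j}\le(1+2/\eta)e^{-2/\eta}\le\eta .
\]
Condition on an outcome of Stage 1 with $P\in\cC_J$. Then $\E|X-c|^p\le\bar v$, and a failure requires $|\wh\mu-\mu|\ge(1+\eta)h$.

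Since $m(P)\le2^p\bar v\le4R$, a mean of $\ell$ observations differs from $\mu$ by $h$ or more with probability at most $8R\ell^{1-p}h^{-p}$. So Stage 4 fails with probability at most $\eta$. It remains to bound the probability of stopping and failing in Stage 3 by $\de-2\eta$. We may assume that Stages 2 and 3 are not skipped.

Let $\rho=\Pr\{|X-c|>M\}$. Then $\rho\le\bar v/M^p<1$ and $(\rho\bar v)^{1/p}\le R^2/M\le\eta^3$. Let $P_*$ be the conditional distribution of $X$ given the window, with mean $\mu_*$ and standard deviation $\si_*$. Note that $\E_*|X-c|^p\le\bar v$. Put $x=(\mu-\mu_*)/h$. Since the window contains the finite endpoints of $I$, we have $x\in D$.

\medskip\noindent{\it Bias.} We have $\mu-\mu_*=\E[(X-c)\I\{|X-c|>M\}]-\rho(\mu_*-c)$. H\"older's inequality gives
\[
|hx|\le\rho^{1/q}\big[(\bar v-\E|Y|^p)^{1/p}+(\rho\bar v)^{1/p}\big].
\]
Since $M^p=\kappa^ph^{-q}$ and $\kappa^p\le\kappa^\alpha$,
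\begin{equation}\label{mhat}
\E\big|\wh m-\E|Y|^p\big|\le(M^p\bar v/k)^{1/2}\le(\kappa^pR/\eta)^{1/2}\le\eta^5/3 .
\end{equation}
Except on outcomes of Stage 2 of total probability at most $\eta$, we therefore have $\wh m\le\E|Y|^p+\eta$. In that case $|hx|^q\le\rho\wh b$, and hence
\begin{equation}\label{miss}
(1-\rho)^n\le e^{-T|x|^q/\wh b}.
\end{equation}

\noindent{\it Noise.} Condition on Stage 2, on $(T,A)$ and on stopping in Stage 3. The $n$ observations are then i.i.d.\ with law $P_*$. Write their mean as $\mu_*+hU$, so that $(\wh\mu-\mu)/h=U+A-x$. We claim that
\begin{equation}\label{noise}
W_1\big(U,\wh\si Z/\sqrt T\big)\le\Delta ,
\end{equation}
where $\Delta$ depends only on Stage 2 and $\E\Delta\le2\eta^2$.

For $p<2$, the identity $pq=p+q$ gives
\[
\E U^2\le\frac{M^{2-p}\bar v}{nh^2}\le\frac{\kappa^{2-p}R}\eta=\frac{\eta^{10}}9 ,
\]
which suffices.

For $p=2$, Goldstein's inequality gives
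\[
W_1\Big(U,\frac{\si_*Z}{h\sqrt n}\Big)\le\frac{2M}{nh}\le\frac{2\kappa}\eta\le\eta^{10}.
\]
We have $T\le nh^2\le T+h^2$ and $h=\kappa/M\le\kappa$. Replacing $h\sqrt n$ by $\sqrt T$ thus costs at most $\sqrt R\,h^2\eta^{-3/2}\le\eta^{10}$. So we may take $\Delta=2\eta^{10}+|\wh\si-\si_*|/\sqrt\eta$.

Now $\operatorname{Var}Y=(1-\rho)\si_*^2+\rho(1-\rho)(\mu_*-c)^2$ differs from $\si_*^2$ by at most $\rho\bar v\le\eta^6$. Also $\E|\ov Y^2-(\E Y)^2|\le2M(\bar v/k)^{1/2}\le2\eta^5/3$. Combining these bounds with (\ref{mhat}), the inequality $\si_*^2\le\bar v$ and the rounding error, we get
\begin{equation}\label{shat}
\E|\wh\si-\si_*|\le(\eta^5+\eta^6)^{1/2}+\eta^3 .
\end{equation}
Since $\eta\le\frac1{20}$, the claim follows.

\medskip\noindent{\it Combination.} By (\ref{noise}) and Markov's inequality, the probability of stopping and failing in Stage 3, given Stage 2, is at most
\[
\E\big[(1-\rho)^n\,\I\{|\wh\si Z/\sqrt T+A-x|>1\}\big]+\Delta/\eta .
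\]
When (\ref{miss}) holds, feasibility bounds the first term by $\de-5\eta$. Averaging over Stage 2 gives at most $(\de-5\eta)+\eta+2\eta=\de-2\eta$. This proves (i).

\subsection{Expected Sample Size}

Let $\ep\to0$, with $\eta$ fixed or chosen as in (iii). Constants $C$ may depend on $P$, $\cP$, $p$, $w$ and $\de$, but not on $\ep$ or $\eta$. By (\ref{tail}), $\E J=O(1/\ep)=o(\ep^{-q})$.

We always have $\wh\si^2+\wh b\le CR^{q-1}$. By Lemma \ref{prop}(b), the expected size of the later stages, given Stage 1, is at most $C(R/\eta)^{q-1}h^{-q}+3$. Here $R\le1+J$ and $1/h\le2J/\ep$. By (\ref{tail}) and $j_0\ge1/\ep$, the contribution of $E_{j_0}^c$ to $\E N$ therefore tends to zero.

On $E_{j_0}$ we have $J=j_0$, and (\ref{loc}) applies. Thus $R$ is bounded, $h\sim\ep w(\mu)/(1+\eta)$ and $\kappa\ge\eta^{11/\alpha}/C$. So $M$ grows at least like a positive power of $1/\ep$, and Stages 2 and 3 are not skipped for small $\ep$. Moreover $\E|Y|^p\to m(P)$, and $\si_*\to\si$ if $p=2$. Since $\wh\si$ and $\wh b$ are bounded, (\ref{mhat}), (\ref{shat}) and Lemma \ref{prop} give
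\[
\E\,\tau(\wh\si,\wh b,\de-5\eta)\le\tau(\si,b,\de)+\omega(\eta)+o(1),
\]
where $\omega(\eta)\to0$ as $\eta\to0$.

Put $r_\ep=\E[|X-c|^p\,\I\{|X-c|>M\}]$. Stage 4 is reached with probability at most $\rho\,\E n\le CM^{-p}h^{-q}r_\ep=C\kappa^{-p}r_\ep$. Hence, uniformly on $E_{j_0}$,
\[
\ep^q\,\E[N\mid\text{Stage 1}]\le\frac{(1+\eta)^q}{w(\mu)^q}\big[\tau(\si,b,\de)+\omega(\eta)+3\eta\big]+C\eta^{1-q}\kappa^{-p}r_\ep+o(1).
\]
For fixed $\eta$ we have $r_\ep\to0$, which proves (ii). If $\E|X|^{p+a}<\infty$ with $a>0$, then $r_\ep\le CM^{-a}$ decays like a power of $\ep$. In (iii), the factor $\eta^{1-q}\kappa^{-p}$ grows only like a power of $\ln\frac1\ep$. This proves (iii). \qed

\section{Proof of Theorem \ref{lower}}\label{appL}

\begin{lemma}\label{envV}
The family $\cP(I,V)$ satisfies (\ref{env}) with $v(P)=V(\mu)$.
\end{lemma}

\begin{proof}
Let $Q_k\to P$ weakly, with means $\mu_k$. Given $s>0$, choose $K$ with $Q_k\{|X|>K\}\le s$ for all $k$. H\"older's inequality and the growth condition on $V$ give $|\mu_k|\le K+Cs^{1/q}(1+|\mu_k|)$, where $C$ does not depend on $s$. Taking $s$ small shows that the means, and hence the $p$-th moments, are bounded. Therefore $\mu_k\to\mu$ and $m(Q_k)\le V(\mu_k)\to V(\mu)$.
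\end{proof}

In the next two lemmas, the procedures are those of Theorem \ref{lower}.

\begin{lemma}\label{cont}
Let $\mathcal K\subseteq\cP(I,V)$ have its means in a compact subinterval of $\Theta$ on which $w<w_1$. Suppose that $b_1=0$ or $0<b_1<\inf_{\mathcal K}b$. Fix $\eta>0$, put $h=\ep w_1$, and let $T$ be any random variable with $T\ge\max(h^qN,\eta)$. Then, as $\ep\to0$,
\[
\E_P\Big[e^{-T|x|^q/b_1}\,\I\Big\{\Big|\frac{\wh\mu-\mu}h-x\Big|>1\Big\}\Big]\le\de+o(1)
\]
uniformly in $P\in\mathcal K$ and $x\in D$, with the convention of (\ref{feas}) for $b_1=0$.
\end{lemma}

\begin{proof}
For $x=0$ this follows from (\ref{goal}). For $|x|>x_0=(b_1\eta^{-1}\ln\frac1\de)^{1/q}$, the exponential factor is at most $\de$.

For $0<|x|\le x_0$, put $\rho=|hx|^q/b_1$. Let $Q$ be the mixture giving weight $1-\rho$ to $P$ and weight $\rho$ to the point $\mu+hx/\rho$, which lies in $I$. Its mean is $\mu+hx$, and
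\[
m(Q)\le\big(m(P)^{1/p}+|hx|\big)^p+\rho^{1-p}|hx|^p=m(P)+b_1^{p-1}+o(1).
\]
Recall that $V(\mu)=m(P)+b^{p-1}$. For small $\ep$, uniformly in $P$ and $x$, we thus have $Q\in\cP(I,V)$ and $\ep w(\mu+hx)\le h$.

Since $Q\ge(1-\rho)P$, an event determined by the first $n$ observations and the auxiliary randomization has $Q$-probability at least $(1-\rho)^n$ times its $P$-probability. Summing over the values of $N$ and applying (\ref{goal}) to $Q$ gives
\[
\de\ge\E_P\big[(1-\rho)^N\,\I\{|\wh\mu-\mu-hx|>h\}\big].
\]
Finally, $e^{-T|x|^q/b_1}\le e^{-\rho N}\le(1-\rho)^N+\rho$.
\end{proof}

\begin{lemma}\label{bayes}
In the setting of Theorem \ref{lower}(ii), let $\ep\to0$ along a sequence. Suppose that $\limsup\ep^2\E_\theta N\le K$ for all $\theta$ in a set $S$ of positive measure. Then there is $\theta_0\in S$, with parameters $\si_0$, $b_0$ and $w_0=w(\mu(P_{\theta_0}))$, having the following property.

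For each small $\eta>0$, draw $\theta$ uniformly from a suitable interval around $\theta_0$, and put
\[
h=\ep(w_0+\eta),\quad n=\max(N,\lceil\eta/h^2\rceil),\quad T=nh^2,\quad A=\frac{\wh\mu-\ov X_n}h,\quad T'=\min(T,1/\eta).
\]
For all small $\ep$ in the sequence, $\Pr\{T\ne T'\}=O(\eta)$, $\E T'\le w_0^2K+O(\eta)$, and $(T',A)$ is feasible for $(\si_0,(b_0-\eta)_+,\de+O(\eta))$.
\end{lemma}

\begin{proof}
By Egorov's theorem, we may shrink $S$ so that $(\ep^2\E_\theta N-K)_+\to0$ uniformly on $S$. Let $\theta_0\in S$ be a density point. Choose a compact interval $\Lambda$ centered at $\theta_0$ and so short that:
\begin{itemize}
\item the proportion of $\Lambda$ outside $S$ is at most $\eta^2$;
\item Lemma \ref{cont} applies to $\{P_\theta:\theta\in\Lambda\}$ with $b_1=(b_0-\eta)_+$ and $w_1=w_0+\eta$;
\item the laws of $\si_\theta Z$ and $\si_0Z$ are within $\eta$ in total variation for $\theta\in\Lambda$.
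\end{itemize}
Put $W=\sqrt n(\ov X_n-\mu)$, so that $(\wh\mu-\mu)/h=W/\sqrt T+A$. Since $n$ is a stopping time, the posterior density of the parameter, given the auxiliary randomization and $X_1,\dots,X_n$, is proportional to $\exp\{n(\vartheta\ov X_n-\psi(\vartheta))\}$ for $\vartheta\in\Lambda$.

As $n\ge\eta/h^2\to\infty$, the strong law gives $\ov X_n\to\psi'(\theta)$ almost surely. Substitute $\vartheta=\wh\theta+u/\sqrt n$, where $\psi'(\wh\theta)=\ov X_n$. The density divided by its maximum converges to $e^{-\si_\theta^2u^2/2}$. It is dominated by a Gaussian function because $\psi''$ is bounded below on $\Lambda$. After the change of variable $\mu=\psi'(\vartheta)$, Scheff\'e's lemma shows that the posterior law of $W$ converges in total variation to the law of $\si_\theta Z$, almost surely.

Consequently, the law of $(T,A,W)$ is within $\eta+o(1)$ in total variation of the law of $(T,A,\si_0Z)$ with $Z$ independent. Averaging Lemma \ref{cont} over $\theta$ shows that $(T,A)$ is feasible for $(\si_0,b_1,\de+2\eta)$ when $\ep$ is small.

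Finally, $T\le h^2N+\eta+h^2$ gives $\E[T\,\I\{\theta\in S\}]\le w_0^2K+O(\eta)$. Together with $\Pr\{\theta\notin S\}\le\eta^2$, this yields the bounds on $\E T'$ and $\Pr\{T\ne T'\}$. Replacing $T$ by $T'$ changes the left side of (\ref{feas}) by at most $\Pr\{T\ne T'\}$.
\end{proof}

We can now prove the theorem. For (i), apply Lemma \ref{cont} with $\mathcal K=\{P\}$, $b_1=(b-\eta)_+$ and $w_1=w(\mu)+\eta$. The plan $T=\max(h^qN,\eta)$, $A=(\wh\mu-\mu)/h$ is feasible for $(0,b_1,\de+o(1))$. By Lemma \ref{prop}(c),
\[
w_1^q\liminf_{\ep\to0}\ep^q\,\E N+\eta\ge\tau(0,b_1,\de).
\]
Letting $\eta\to0$ gives (i).

For (ii), fix a sequence $\ep\to0$. If the assertion fails along this sequence, then for some rational $K$ the set
\[
S=\{\theta:\limsup\ep^2\E_\theta N\le K<\cT(P_\theta)\}
\]
has positive measure. Letting $\eta\to0$ in Lemma \ref{bayes} and using Lemma \ref{prop}(c), we obtain $\tau(\si_0,b_0,\de)\le w_0^2K$. This contradicts $\theta_0\in S$. \qed

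\section{Proof of Theorem \ref{value}}\label{appV}

The bounds in (i) are contained in Lemmas \ref{stab} and \ref{prop}. If $I$ is bounded, then $D=\{0\}$, and $\tau$ equals its value at $b=0$.

To prove (ii), we may assume $b>0$. If $\tau=z^2\si^2$, then Lemma \ref{stab} and bounded convergence along a minimizing sequence show that the constant plan $(z^2\si^2,0)$ is feasible. The converse is clear. With $f(y)=\Pr\{|Z-y|>z\}$, which is even, this plan is feasible exactly when
\begin{equation}\label{crit}
f(y)\le\de\,e^{\si^2y^2/b}\qquad\text{for all }y\ge0 .
\end{equation}
Since $f(y)=\de+z\phi(z)y^2+O(y^4)$, condition (\ref{crit}) forces $b\le\de\si^2/(z\phi(z))$.

For sufficiency, write the noncentral chi-square tail as a Poisson mixture,
\[
f(y)=\sum_{k\ge0}e^{-y^2/2}\frac{(y^2/2)^k}{k!}\,G_k,\qquad G_k=\Pr\{\chi^2_{2k+1}>z^2\}.
\]
With $a=k+\frac12$ and $u=z^2/2$, integration by parts gives
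\[
\frac{G_{k+1}}{G_k}-1=\frac{ue^{-u}}{a\int_u^\infty(s/u)^{a-1}e^{-s}\,ds}.
\]
This expression decreases in $k$ and equals $2z\phi(z)/\de$ at $k=0$. Hence $G_k\le\de(1+2z\phi(z)/\de)^k$, and so $f(y)\le\de\exp(y^2z\phi(z)/\de)$. This proves (ii).

To prove (iii), denote the expression being maximized in (\ref{root}) by $g_x(t)$. For $0\le x\le1$,
\[
g_x(t)=\tfrac12e^{-tx^2/b}\big[G\big((1-x)^2t/\si^2\big)+G\big((1+x)^2t/\si^2\big)\big].
\]
This function is convex and strictly decreasing in $t$. Its maximum over $x$ decreases continuously and strictly from $1$ to $0$, so (\ref{root}) has a unique root $t_1$. For every real $s$,
\[
\I\{|s-x|>1\}+\I\{|s+x|>1\}=\I\{|s|>1-x\}+\I\{|s|>1+x\}.
\]
Put $s=\si Z/\sqrt T+A$. Given $(T,A)$, the expectation of the right side is smallest when $A=0$. Averaging (\ref{feas}) at $x$ and $-x$ and applying Jensen's inequality, we get $g_x(\E T)\le\E g_x(T)\le\de$. Hence $\tau\ge t_1$.

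The plan $(t_1,0)$ satisfies (\ref{feas}) for $|x|\le1$. From $g_1(t_1)\le\de$ and the assumption on $b$, we have $t_1\ge b\ln\frac1{2\de}\ge b^2/(2\pi\si^2)$. For $x\ge1$, the probability $\Pr\{|\si Z/\sqrt{t_1}-x|>1\}$ is at least $\frac12$, and its derivative in $x$ is at most $\sqrt{t_1/(2\pi\si^2)}$. The logarithmic derivative of the left side of (\ref{feas}) is therefore at most
\[
-\frac{2t_1}b+2\sqrt{\frac{t_1}{2\pi\si^2}}\le0 .
\]
So the plan is feasible, which proves (iii).

To prove (iv), assume $b>0$ and put $L=\ln\frac1{2\de}$. For $x>1$, at least one of $|A-x|$ and $|A+x|$ exceeds $1$. A feasible plan thus has $\E e^{-Tx^q/b}\le2\de$. Jensen's inequality and $x\downarrow1$ give $\E T\ge bL$.

Conversely, take $T=bL$ and put $g(x)=\de e^{Lx^q}$. This function is convex and increasing on $[0,\infty)$, with $g(1)=\frac12$ and $g(2)\ge1/(16\de^3)\ge1$. Let $A$ be symmetric on $[-1,1]$, with $\Pr\{A<x-1\}=g(x)$ for $0<x\le1$. Feasibility requires $\Pr\{A<x-1\}\le g(x)$ for all $x\ge0$. This is clear for $x\le1$ and for $x\ge2$. For $1<x<2$, the probability equals $1-g(2-x)$, which is at most $g(x)$ by convexity. \qed

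\section{Proof of Theorem \ref{dep}}\label{appD}

Suppose that the assertion fails. Then Lemma \ref{bayes} applies to the normal location family, with $I=\R$, $V=v$ and $K=z^2\si^2$. Let $\eta\to0$, taking $\ep$ small enough at each step. By Lemma \ref{stab}, $(T,A)\to(z^2\si^2,0)$ in probability when the mean is drawn from the prior. The same therefore holds along some deterministic sequence of means $\mu$.

Put $\ell=2\lceil z^2\si^2/(2\ep^2)\rceil$. Then $n/\ell\to1$ in probability, and Kolmogorov's maximal inequality gives $(\ov X_n-\ov X_\ell)/\ep\to0$ in probability. Hence
\begin{equation}\label{rigid}
\Pr\{N\le2\ell\}\to1,\qquad(\wh\mu-\ov X_\ell)/\ep\to0\ \text{ in probability.}
\end{equation}

Fix $x>0$, and let $s$ be the sign of $\ov X_{\ell/2}-\mu$. Define a law $Q'$ by adding $sx\ep$ to every observation after time $\ell/2$. On the first $2\ell$ observations, its likelihood ratio with respect to the i.i.d.\ law has second moment at most $\exp(2\ell x^2\ep^2/\si^2)$, which is bounded. So (\ref{rigid}) also holds under $Q'$.

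Put $b=v-\si^2$ and $\rho=x^2\ep^2/b$. Define $Q$ from $Q'$ by replacing each observation after time $\ell/2$, independently with probability $\rho$, by the value $\mu-sx\ep(1-\rho)/\rho$. Under $Q$ the conditional means equal $\mu$, and the conditional variances are at most $\si^2+x^2\ep^2(1-\rho)/\rho\le v$. Moreover $Q\ge(1-\rho)^{2\ell}Q'$ on the first $2\ell$ observations. Applying the guarantee to $Q$ and passing to the limit, we obtain
\[
\de\ge e^{-2z^2\si^2x^2/b}\,\Pr\big\{\big|Z_1+Z_2+\tfrac x2\operatorname{sgn}Z_1\big|>1\big\},
\]
where $Z_1,Z_2$ are independent centered normal variables of variance $1/(2z^2)$.

The right side equals $\de$ at $x=0$. Its derivative there is the density of $Z_1+Z_2$ at $1$ multiplied by $\E[\operatorname{sgn}Z_1\mid Z_1+Z_2=1]$, which is positive. Taking $x$ small gives a contradiction. \qed

\end{document}
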